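# Minimax estimation of the $k$-step transition density of a Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stationary Markov chain $(X_i)$ on $[0,1]^d$ with a bounded transition density. We estimate the density $g_k$ of $(X_i,X_{i+k})$ and the $k$-step transition density $\pi_k$, assuming a Besov regularity $\alpha$ for $\pi_k$ only. We prove that the minimax rate for the mean integrated squared error is
$$n^{-2\alpha/(2\alpha+d_k)},\qquad d_k=d+\min\Big(d,\frac{2\alpha}{k-1}\Big).$$
It equals the rate of the transition density as long as $k\le 1+2\alpha/d$, and then moves towards the rate of the stationary density without reaching it. A penalized contrast estimator attains this rate adaptively and without logarithmic loss. For reversible chains, the rate of the stationary density is attained for every $k\ge2$. This further gain disappears if only one state out of $k$ is observed.

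## 1. Introduction

Nonparametric estimation for Markov chains goes back to Roussas (1969). It has mostly dealt with two functions, the stationary density $f$ and the transition density $\pi$. Clémençon (2000) gives lower bounds and wavelet estimators which are optimal up to a logarithm. Lacour (2008) removes this logarithm by model selection: she estimates $f$, then the density $g$ of $(X_i,X_{i+1})$, and finally the quotient $\pi=g/f$. Direct estimators of $\pi$ are studied by Lacour (2007) and Sart (2014). In dimension $d$, when the estimated function has regularity $\alpha$, the rates are $n^{-2\alpha/(2\alpha+d)}$ for $f$ and $n^{-2\alpha/(2\alpha+2d)}$ for $g$ and $\pi$.

The second rate can be improved under spectral assumptions. Löffler and Picard (2021), whose work is the closest to ours, suppose that $\pi$ is smooth and that its singular values decrease exponentially. They recover the first rate up to a logarithm, and remark that powers of their estimator can be used for several steps. Koltchinskii and Rangel (2013) and Chhor, Klopp and Tsybakov (2024) combine smoothness with a rank constraint for independent data. For finite chains, Dubail, Stojanovic and Proutiere (2025) use the fact that powers of a transition matrix are close to low rank matrices.

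Our question comes from the two densities estimated in Lacour (2008). They are the two ends of one sequence, since the density $g_k$ of $(X_i,X_{i+k})$ equals $g$ for $k=1$ and tends to $f\otimes f$. *How does the minimax rate pass from one end to the other?* To our knowledge this has not been studied. As in that paper, we suppose that $\pi$ is bounded, that the chain is geometrically ergodic and that the function to be estimated is smooth. We add no assumption on the rank, and none on the smoothness of $\pi$.

For every $k\geq 2$, $d\ge1$ and $\alpha>0$, we show that the minimax risk for $\pi_k=g_k/f$ is of order $n^{-2\alpha/(2\alpha+d^*)}$, with the following values of $d^*$.

| | all states observed | one state out of $k$ observed |
|---|---|---|
| only $\pi_k$ bounded | $2d$ | $2d$ |
| $\pi$ bounded | $d_k$ | $d_k$ |
| $\pi$ bounded, reversible chain | $d$ | $d_k$ |

For instance, when $d=\alpha=1$, the rate in the second line is $n^{-1/2}$ for $k\le3$, then $n^{-6/11}$, $n^{-4/7},\dots$, with limit $n^{-2/3}$.

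The general estimator combines model selection (Barron, Birgé and Massart, 1999) with rank penalization (Bunea, She and Wegkamp, 2011; Klopp, 2011). Its risk is computed as for matrices in a Schatten ball (Negahban and Wainwright, 2011). The difficulty in the lower bound is that the states between $X_i$ and $X_{i+k}$ are observed. We build chains which pass a signal through $k-1$ Hadamard matrices, and we make the intermediate states uninformative by a random change of variables. Randomizing a nuisance function at a very fine scale is an idea of Ritov and Bickel (1990). For reversible chains we compose two quotient estimators by the Chapman–Kolmogorov equation. Such compositions are used by Aït-Sahalia, Fan and Jiang (2010) to test the Markov property. The new point is that reversibility controls the bias even when the two factors are not smooth.

Section 2 gives the assumptions and the models. General chains are treated in Section 3 and reversible chains in Section 4. All proofs are in Section 5.

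## 2. The framework

### 2.1 Assumptions on the Markov chain

The chain takes its values in $E=[0,1]^d$. We write $\pi_j$ for its $j$-step transition density, $\pi=\pi_1$, and $g_j(x,y)=f(x)\pi_j(x,y)$. We fix the lag $k\ge2$ and constants $M>1$, $V>0$, $\rho\in(0,1)$, $\chi\in(0,1)$.

- **A1.** The chain is stationary, with stationary density $f$.
- **A2.** $\pi\le M$.
- **A3.** $\sup_x\int|\pi_j(x,y)-f(y)|\,dy\le V\rho^j$ for all $j\ge1$.
- **A4.** $f\ge\chi$.

These are quantitative versions, for a chain living on $E$, of the conditions used for the quotient estimator in Lacour (2008). They imply $f\le M$, $\pi_j\le M$ and $g_j\le M^2$.

Let $|t|_{\alpha,p}=\sup_{u>0}u^{-\alpha}\omega_{\lfloor\alpha\rfloor+1}(t,u)_p$ be the seminorm of the Besov space $B^\alpha_{p,\infty}$, where $\omega_j$ is the modulus of smoothness of order $j$. For $\alpha,L>0$, we denote by $\mathcal C=\mathcal C(\alpha,L)$ the class of chains satisfying A1–A4 and $|\pi_k|_{\alpha,2}\le L$. The minimax risk is
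$$R_n(\mathcal C)=\inf_{\hat\pi}\sup_{\mathcal C}\mathbb E\|\hat\pi-\pi_k\|^2,$$
where $\|\cdot\|$ is the $L^2$ norm and $\hat\pi$ is a function of $X_1,\dots,X_n$. We write $R_n^{\rm sk}$ when $\hat\pi$ is a function of the skeleton $X_k,X_{2k},\dots,X_{nk}$.

### 2.2 Examples of chains

If $\pi$ is bounded above and away from zero, the stationary chain satisfies A1–A4 with suitable constants, by Doeblin's theorem.

The function $\pi_k$ can be much smoother than $\pi$. Consider $X_{i+1}=X_i+\xi_{i+1}$ modulo $1$, where the $\xi_i$ are i.i.d. with a density of bounded variation which is bounded away from zero. The Fourier coefficients of this density are $O(1/|j|)$. Hence $\pi_k\in B^{k-1/2}_{2,\infty}$, although $\pi$ may be discontinuous. This chain is reversible if $\xi_1$ is symmetric.

### 2.3 The models

Let $S_m$ be the space of functions which are polynomials of degree at most $\ell$ in each coordinate on each dyadic cube of side $2^{-m}$. Its dimension is $D_m=(\ell+1)^d2^{md}$. We denote by $\Pi_m$ the orthogonal projection on $S_m$, and we set $S_m^{(2)}=S_m\otimes S_m$. These spaces are nested and contain the constants. For some $r_0=r_0(\ell,d)$,
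$$\|t\|_\infty\le r_0\sqrt{D_m}\|t\|\quad(t\in S_m),\qquad \|\Pi_mt\|_\infty\le r_0\|t\|_\infty\quad(t\in L^\infty).\tag{1}$$
For $\alpha<\ell+1$ we also have (DeVore, 1998)
$$\operatorname{dist}(t,S_m^{(2)})\le C|t|_{\alpha,2}D_m^{-\alpha/d}.\tag{2}$$
We put $\varepsilon_m=\sqrt{D_m/n}$ and $\mathcal M_n=\{m:\ln n\le D_m\le n/\ln^6n\}$.

A function on $E^2$ is identified with the associated integral operator on $L^2(E)$. Then $\|\cdot\|$ is the Hilbert–Schmidt norm, $\|\cdot\|_{\rm op}$ is the operator norm and $s_i(\cdot)$ are the singular values. Products of kernels are compositions. Thus $\pi_j=\pi^j$ and $g_j=F\pi^j$, where $F$ is the multiplication by $f$.

Let $\Phi_m(x)$ be the column vector of an orthonormal basis of $S_m$ evaluated at $x$. For $j\le k$, the projection estimator $\hat g_{j,m}\in S_m^{(2)}$ has matrix
$$\frac1n\sum_{i=1}^n\Phi_m(X_i)\Phi_m(X_{i+j})^T,$$
and its mean is $g_{j,m}=\Pi_mg_j\Pi_m$. It uses $n+k$ observations, which does not affect the rates.

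Throughout, $n$ is large enough. The constants may depend on $k,d,\ell,M,V,\rho,\chi$, on the tuning constants, and on $\alpha,L$ when these appear. They do not otherwise depend on the chain, nor on $n$ or $m$.

## 3. Estimation for general chains

### 3.1 Adaptive estimation

Consider the contrast and the models
$$\gamma_n(t)=\|t\|^2-\frac2n\sum_{i=1}^nt(X_i,X_{i+k}),\qquad S_{m,r}=\{t\in S_m^{(2)}:\operatorname{rank}t\le r\}.$$
The minimizer of $\gamma_n$ on $S_{m,r}$ is obtained by keeping the $r$ largest singular values of $\hat g_{k,m}$. Let $(\hat m,\hat r,\hat g)$ minimize
$$\gamma_n(t)+\operatorname{pen}(m,r),\qquad \operatorname{pen}(m,r)=K\frac{rD_m}{n},$$
over $m\in\mathcal M_n$, $0\le r\le D_m$ and $t\in S_{m,r}$. Our estimators are
$$\tilde g=(\hat g\vee0)\wedge M^2,\qquad \tilde f(x)=\chi\vee\int\tilde g(x,y)\,dy,\qquad\tilde\pi(x,y)=\frac{\tilde g(x,y)}{\tilde f(x)}.$$

**Theorem 1.** *Assume A1–A3. There is a constant $K_0$ such that, for $K\ge K_0$,*
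$$\mathbb E\|\tilde g-g_k\|^2\le C\inf_{m\in\mathcal M_n}\Big\{\operatorname{dist}^2(g_k,S_m^{(2)})+\min\Big(\frac{D_m^2}{n},\Big(\frac{D_m}{n}\Big)^{1-1/k}\Big)\Big\}.$$
*If A4 also holds, the same bound is valid for $\mathbb E\|\tilde\pi-\pi_k\|^2$.*

**Corollary 2.** *For all $0<\alpha<\ell+1$ and $L>0$,*
$$\sup_{\mathcal C(\alpha,L)}\big(\mathbb E\|\tilde g-g_k\|^2+\mathbb E\|\tilde\pi-\pi_k\|^2\big)\le Cn^{-2\alpha/(2\alpha+d_k)}.$$
*This remains true if the estimators are computed from the consecutive pairs of the skeleton.*

The procedure does not use $\alpha$ or $L$. As in Lacour (2008), its tuning depends on the constants in the assumptions on the chain.

### 3.2 Lower bounds

The estimator ignores the states between $X_i$ and $X_{i+k}$. The next theorem shows that no estimator can obtain a better rate by using them.

**Theorem 3.** *For all $\alpha,L>0$, there is $c>0$ such that*
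$$R_n(\mathcal C)\ge c\,n^{-2\alpha/(2\alpha+d_k)}.$$
*This already holds on the subclass where $f=1$ and $|\pi_k|_{\alpha,\infty}\le L$.*

Since $f=1$ on this subclass, the bound also applies to $g_k$. The rate is moreover the same on all balls of $B^\alpha_{p,\infty}$ with $2\le p\le\infty$. Finally $R_n^{\rm sk}\ge R_{nk}$, so that the second line of the table is established.

Assumption A2 may look technical, but the whole gain over the rate $n^{-2\alpha/(2\alpha+2d)}$ is due to it.

**Proposition 4.** *Let $\mathcal C^+$ be defined as $\mathcal C$, with A2 replaced by $\pi_k\le M$. Then*
$$R_n(\mathcal C^+)\asymp R_n^{\rm sk}(\mathcal C^+)\asymp n^{-2\alpha/(2\alpha+2d)}.$$

## 4. Estimation for reversible chains

We now add the following assumption, and we denote by $\mathcal C^{\rm rev}$ the corresponding subclass of $\mathcal C$.

- **A5.** $g_1(x,y)=g_1(y,x)$.

### 4.1 Composition of two quotient estimators

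Let $\check g_m$ be obtained from $\hat g_{1,m}$ by replacing each singular value $s$ with $(s-K_1\varepsilon_m)_+$. Set $\hat f_m(x)=\chi\vee\int\hat g_{1,m}(x,y)\,dy$ and
$$\hat\pi_m(x,z)=\int\frac{\check g_m(x,y)}{\hat f_m(x)}\,\frac{\hat g_{k-1,m}(y,z)}{\hat f_m(y)}\,dy.$$
Following Goldenshluger and Lepski (2011), we choose $\bar m\in\mathcal M_n$ minimizing
$$\operatorname{crit}(m)=\max_{m'\in\mathcal M_n,\,m'\ge m}\big(\|\hat\pi_m-\hat\pi_{m'}\|-2K_2\varepsilon_{m'}\big)_++2K_2\varepsilon_m,$$
and we put $\bar\pi=(\hat\pi_{\bar m}\vee0)\wedge M$.

**Theorem 5.** *Assume A1–A5. If $K_1$, and then $K_2$, are large enough constants,*
$$\mathbb E\|\bar\pi-\pi_k\|^2\le C\inf_{m\in\mathcal M_n}\Big\{\operatorname{dist}^2(g_k,S_m^{(2)})+\operatorname{dist}^2(\pi_k,S_m^{(2)})+\frac{D_m}{n}\Big\}.$$

Only the approximation errors at lag $k$ appear, although the estimator is built from the lags $1$ and $k-1$.

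**Corollary 6.** *For all $\alpha,L>0$, $R_n(\mathcal C^{\rm rev})\asymp n^{-2\alpha/(2\alpha+d)}$. The estimator $\bar\pi$ attains this rate whenever $\alpha<\ell+1$.*

### 4.2 Observation of the skeleton

In contrast with Section 3, the intermediate states are now necessary.

**Theorem 7.** *For all $\alpha,L>0$, $R_n^{\rm sk}(\mathcal C^{\rm rev})\asymp n^{-2\alpha/(2\alpha+d_k)}$.*

Thinning a reversible chain at the lag of interest therefore costs a power of $n$. In the general class it costs only a constant factor.

## 5. Proofs

### 5.1 A bound in operator norm

We use the following result. It is the edge universality corollary of Brailovskaya and van Handel (2024, Section 2.2.1), applied to the self-adjoint dilation.

Let $W$ be a sum of independent centred real $D\times D$ matrices, each of operator norm at most $R$. Let $\Gamma$ be the centred Gaussian matrix whose entries have the same covariance as those of $W$. Set
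$$\sigma^2=\|\mathbb EWW^T\|_{\rm op}\vee\|\mathbb EW^TW\|_{\rm op},\qquad\sigma_*^2=\sup_{|u|=|u'|=1}\mathbb E(u^TWu')^2.$$
Then, for a universal constant $C$ and all $x\ge0$,
$$P\Big(\|W\|_{\rm op}>\mathbb E\|\Gamma\|_{\rm op}+C\big[\sigma_*x^{1/2}+R^{1/3}\sigma^{2/3}x^{2/3}+Rx\big]\Big)\le2De^{-x}.\tag{3}$$

**Lemma 8.** *Under A1–A3, there is a constant $\kappa$ such that the event*
$$\Omega=\big\{\|\hat g_{j,m}-g_{j,m}\|_{\rm op}\le\kappa\varepsilon_m\ \text{ for all }1\le j\le k,\ m\in\mathcal M_n\big\}$$
*satisfies $P(\Omega^c)\le Cn^{-3}$.*

*Proof.* Fix $j$ and $m$. For $t\in L^2(E^2)$, let $\xi_i=t(X_i,X_{i+j})$. Then $\mathbb E\xi_i^2\le M^2\|t\|^2$. By A2 and A3,
$$|\pi_{l+1}(x,y)-f(y)|=\Big|\int(\pi_l(x,z)-f(z))\pi(z,y)\,dz\Big|\le MV\rho^l.$$
For $l\ge j+2$, it follows that
$$|\operatorname{Cov}(\xi_i,\xi_{i+l})|=\Big|\int t(x,y)g_j(x,y)\,[\pi_{l-j}(y,x')-f(x')]\,t(x',y')\pi_j(x',y')\Big|\le M^4V\rho^{l-j-1}\|t\|^2.$$
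Hence there is a constant $v$ such that, for every interval of integers $I$,
$$\operatorname{Var}\Big(\sum_{i\in I}\xi_i\Big)\le v^2|I|\,\|t\|^2.\tag{4}$$

Cut $\{1,\dots,n\}$ into consecutive blocks of length $q=k+\lceil5\ln n/\ln(1/\rho)\rceil$, the last one being possibly shorter. Write $\hat g_{j,m}-g_{j,m}=\sum_lZ_l$, where $Z_l$ is the centred contribution of the $l$-th block. By (1), $\|Z_l\|_{\rm op}\le R:=2r_0^2q\varepsilon_m^2$.

By A3, the $\beta$-mixing coefficient between $(Z_1,\dots,Z_l)$ and $Z_{l+2}$ is at most $V\rho^{q-k}\le Vn^{-5}$. By the coupling lemma of Berbee (1979), the $Z_l$ with odd index coincide with independent copies outside an event of probability at most $Vn^{-4}$. Let $W$ be the sum of these copies.

By (4), $\operatorname{Var}\langle W,A\rangle\le v^2\|A\|^2/n$ for every matrix $A$. Thus $\sigma_*\le v/\sqrt n$ and $\sigma\le v\varepsilon_m$. For the same reason, we can add to $\Gamma$ an independent centred Gaussian matrix so as to obtain i.i.d. $N(0,v^2/n)$ entries. The resulting matrix has expected operator norm at most $2v\varepsilon_m$. Jensen's inequality then gives $\mathbb E\|\Gamma\|_{\rm op}\le2v\varepsilon_m$.

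Take $x=5\ln n$ in (3). Since $D_m\ge\ln n$, we have $\sigma_*x^{1/2}\le C\varepsilon_m$. Since $\varepsilon_m\le\ln^{-3}n$, we have $Rx^2\le C\varepsilon_m$, which bounds the two other terms by $C\varepsilon_m$. So $\|W\|_{\rm op}\le C\varepsilon_m$ with probability at least $1-2n^{-4}$. The even blocks are treated in the same way, and we conclude by a union bound on $j$ and $m$. $\square$

### 5.2 Proof of Theorem 1

*First step: an oracle inequality on $\Omega$.* Let $\nu_n(t)=n^{-1}\sum_it(X_i,X_{i+k})-\langle t,g_k\rangle$. If $u\in S_m^{(2)}$ has rank at most $r$, then
$$|\nu_n(u)|=|\langle\hat g_{k,m}-g_{k,m},u\rangle|\le\kappa\varepsilon_m\sqrt r\,\|u\|.$$

Let $t\in S_{m,r}$ and $t'\in S_{m',r'}$ with $m\le m'$. The difference $t'-t$ is the orthogonal sum of $\Pi_mt'\Pi_m-t\in S_m^{(2)}$, of rank at most $r+r'$, and of $t'-\Pi_mt'\Pi_m\in S_{m'}^{(2)}$, of rank at most $2r'$. By the Cauchy–Schwarz inequality,
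$$\nu_n(t'-t)^2\le3\kappa^2(r\varepsilon_m^2+r'\varepsilon_{m'}^2)\|t'-t\|^2.$$
This bound is symmetric, so the restriction $m\le m'$ can be dropped. For $K\ge K_0=12\kappa^2$ we deduce
$$2|\nu_n(t'-t)|\le\tfrac14\|t'-t\|^2+\operatorname{pen}(m,r)+\operatorname{pen}(m',r').$$

Since $\gamma_n(t)=\|t-g_k\|^2-\|g_k\|^2-2\nu_n(t)$, the definition of $\hat g$ gives, for all $t\in S_{m,r}$,
$$\|\hat g-g_k\|^2\le\|t-g_k\|^2+\tfrac14\|\hat g-t\|^2+2\operatorname{pen}(m,r).$$
Therefore
$$\|\hat g-g_k\|^2\le3\|t-g_k\|^2+4\operatorname{pen}(m,r).\tag{5}$$

*Second step: choice of $t$.* Let $t$ be obtained from $g_{k,m}$ by keeping the singular values larger than $\varepsilon_m$, and let $r$ be their number. Then
$$\|t-g_k\|^2+r\varepsilon_m^2=\operatorname{dist}^2(g_k,S_m^{(2)})+\sum_{i\le D_m}\min\big(s_i(g_{k,m})^2,\varepsilon_m^2\big).$$
The last sum is at most $D_m^2/n$.

Horn's inequality $\prod_{i\le l}s_i(AB)\le\prod_{i\le l}s_i(A)s_i(B)$ implies $\sum_is_i(A^k)^p\le\sum_is_i(A)^{kp}$ for every compact operator $A$ and every $p>0$ (Gohberg and Krein, 1969, Chapter II). Hence
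$$\sum_is_i(\pi^k)^{2/k}\le\|\pi\|^2\le M\iint\pi=M.$$
We have $s_i(g_{k,m})\le Ms_i(\pi^k)$ and $\min(s^2,\varepsilon^2)\le s^{2/k}\varepsilon^{2-2/k}$. The sum is thus also at most $M^{1+2/k}(D_m/n)^{1-1/k}$.

Truncation to $[0,M^2]$ does not increase the error, and $\Omega^c$ contributes at most $M^4P(\Omega^c)$ to the risk. With (5) and Lemma 8, this proves the first bound.

Under A4, $\|\tilde f-f\|\le\|\tilde g-g_k\|$. The identity
$$\tilde\pi(x,y)-\pi_k(x,y)=\frac{(\tilde g-g_k)(x,y)+\pi_k(x,y)\,(f-\tilde f)(x)}{\tilde f(x)}$$
then gives $\|\tilde\pi-\pi_k\|\le\chi^{-1}(1+M)\|\tilde g-g_k\|$. $\square$

### 5.3 Proof of Corollary 2

From $f(y)=\int f(x)\pi_k(x,y)\,dx$ we get $|f|_{\alpha,2}\le ML$. For $\alpha>0$, multiplication is a bounded bilinear map on $L^\infty\cap B^\alpha_{2,\infty}$ (Bahouri, Chemin and Danchin, 2011, Corollary 2.86; the case of a cube follows by extension). Hence
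$$|g_k|_{\alpha,2}\le C\quad\text{on }\mathcal C.\tag{6}$$

Put $\bar\alpha=\alpha/d$. By (2), the squared bias in Theorem 1 is at most $CD_m^{-2\bar\alpha}$. It is balanced with $D_m^2/n$ for $D_m\asymp n^{1/(2\bar\alpha+2)}$. It is balanced with $(D_m/n)^{1-1/k}$ for $D_m\asymp n^{1/(2\bar\alpha+1+2\bar\alpha/(k-1))}$. Both choices are allowed in $\mathcal M_n$, and the better one gives $n^{-2\alpha/(2\alpha+d_k)}$.

The skeleton satisfies A1–A3 and its consecutive pairs have density $g_k$. Lemma 8 applies to it with $j=1$, and the rest of the proof is unchanged. $\square$

### 5.4 Hiding the intermediate states

We use Fano's lemma in the following form (see Tsybakov, 2009, Chapter 2).

**(F)** *Let $Q_1,\dots,Q_{\mathcal N}$, with $\mathcal N\ge16$, be laws whose Kullback divergence from a common law is at most $\frac14\ln\mathcal N$. If the associated targets are at mutual distance at least $\Delta$, every estimator has quadratic risk at least $\Delta^2/8$ under one of the $Q_i$.*

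Set $\eta=\min(M-1,\rho/2,V\rho/2)$. We call a kernel *centred* if its integral in each of its two variables vanishes. If $\pi=1+b\ge0$ with $b$ centred, the uniform law is stationary and $\pi_j=1+b^j$. Then A3 holds as soon as $\sup_x\int|b(x,y)|\,dy\le2\eta$, and A1–A4 all hold if $|b|\le\eta$.

Cut $E$ along the first coordinate into $k+1$ equal slabs $E_0,\dots,E_k$, each identified affinely with $\mathbb T=[0,1)^d$. A state is written $x=(z,u)$, with $z\in\{0,\dots,k\}$ and $u\in\mathbb T$. Let $a_1,\dots,a_k\ge-1$ be bounded centred kernels on $\mathbb T^2$, whose composition $h=a_1\cdots a_k$ satisfies $|h|\le1$.

For an integer $J$, divide $\mathbb T$ into cubes of side $1/J$, and let $c(u)$ be the cube containing $u$. Given a shift $\theta_c\in\mathbb T$ for each cube, put
$$Tu=Ju+\theta_{c(u)}\pmod 1.$$
This map preserves Lebesgue measure. Let $T_0=T_k$ be the identity, let $T_z=T$ for $0<z<k$, and define
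$$\pi^{J,\theta}\big((z,u),(z',u')\big)=1+\mathbf 1_{z'=z+1}\,a_{z'}(T_zu,T_{z'}u').\tag{7}$$
The added kernel is centred. Since $T$ preserves the measure, the $k$-step density of this chain is
$$\pi_k\big((z,u),(z',u')\big)=1+(k+1)^{1-k}\,\mathbf 1_{z=0,\,z'=k}\,h(u,u').\tag{8}$$
It depends neither on $J$ nor on $\theta$.

**Lemma 9.** *There is a law $Q_h$ on $E^n$, with Kullback divergence at most $n\|h\|^2$ from the uniform law, such that every estimator satisfies*
$$\sup_{J,\theta}\mathbb E_{J,\theta}\|\hat\pi-\pi_k\|^2\ge\mathbb E_{Q_h}\|\hat\pi-\pi_k\|^2.$$

*Proof.* Draw the $\theta_c$ independently and uniformly. Let $G_J$ be the set of $(x_1,\dots,x_n)$ such that $u_1,\dots,u_n$ lie in distinct cubes. For a fixed point of $G_J$, the variables $Tu_i$ are independent and uniform. The mean over $\theta$ of the likelihood is therefore the integral of
$$\prod_{i<n}\big(1+\mathbf 1_{z_{i+1}=z_i+1}\,a_{z_{i+1}}(u_i,u_{i+1})\big)$$
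with respect to all the $u_i$ such that $0<z_i<k$.

Expand this product. Each term corresponds to a set of edges $(i,i+1)$ along which $z$ increases by one. Split this set into maximal runs of consecutive edges. If an end point $i$ of a run has $0<z_i<k$, then $u_i$ appears in exactly one centred factor, and the term integrates to zero. So only runs going from $z=0$ to $z=k$ remain. Such runs have no common vertex, and the one starting at $i$ integrates to $h(u_i,u_{i+k})$. On $G_J$, the mean likelihood is thus
$$q_h=\prod_{i:\,(z_i,\dots,z_{i+k})=(0,\dots,k)}\big(1+h(u_i,u_{i+k})\big).$$

Given $(z_1,\dots,z_n)$, these factors are probability densities in disjoint sets of variables. Hence $q_h$ is the density of a law $Q_h$, and its divergence from the uniform law is at most $n\iint(1+h)\ln(1+h)\le n\|h\|^2$.

Finally,
$$\sup_\theta\mathbb E_{J,\theta}\|\hat\pi-\pi_k\|^2\ge\int_{G_J}\|\hat\pi-\pi_k\|^2q_h.$$
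As $J\to\infty$, $\mathbf 1_{G_J}\to1$ almost everywhere, and Fatou's lemma gives the result. $\square$

### 5.5 Proof of Theorem 3

Let $\bar\alpha=\alpha/d$ and $\beta=\min(1,2\bar\alpha/(k-1))$, so that $d_k=d(1+\beta)$. Let $N$ be the smallest power of $2^d$ with $N\ge n^{1/(2\bar\alpha+1+\beta)}$. Let $r$ be the largest power of $2^d$ with $r\le N^\beta$. Then
$$r\le N,\qquad N^{-2\bar\alpha}\le r^{1-k},\qquad nN^{-2\bar\alpha}\le2^dNr,\qquad N^{-2\bar\alpha}\asymp n^{-2\alpha/(2\alpha+d_k)}.\tag{9}$$
Since $r$ is a power of $2$, there is an $r\times r$ Hadamard matrix $H$: its entries are $\pm1$ and $U=H/\sqrt r$ is orthogonal.

*First step: a family of matrices.* Put $p=Nr$ and
$$\mathcal K=\Big\{w\in\mathbb R^{N\times r}:\ \max_{i,j}|w_{ij}|\le1,\ \max_{i,j}|(wU^{k-1})_{ij}|\le1\Big\}.$$
This set is the intersection of $2p$ symmetric strips of half-width $1$. By the inequality of Šidák (1967), its standard Gaussian measure is at least the product of the measures of the strips, hence at least $0.68^{2p}$. The Gaussian density is at most $2.5^{-p}$, so the volume of $\mathcal K$ is at least $(2.5\times0.68^2)^p\ge1$.

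A Euclidean ball of radius $\sqrt p/17$ has volume at most $4^{-p}$. A maximal $\sqrt p/17$-separated subset $\mathcal W$ of $\mathcal K$ therefore has at least $4^p$ elements.

*Second step: the kernels.* Fix a $C^\infty$ function $\phi$ with compact support in $(0,1)^d$, such that $|\phi|\le1$, $\int\phi=0$ and $\tau=\int\phi^2>0$. Divide $\mathbb T$ into $N$ equal cubes $C_1,\dots,C_N$, and let $\phi_{N,i}$ be the copy of $\phi$ on $C_i$, with the same supremum norm. Then $\|\phi_{N,i}\|^2=\tau/N$. Define $\phi_{r,j}$ in the same way.

For $w\in\mathcal W$ and $0<\delta\le1$, set
$$a_1=\delta\eta\sum_{i,j}w_{ij}\,\phi_{N,i}\otimes\phi_{r,j},\qquad a_2=\dots=a_k=\eta\sum_{i,j}H_{ij}\,\phi_{r,i}\otimes\phi_{r,j}.$$
These kernels are centred and bounded by $\eta$, so all the chains (7) satisfy A1–A4 with $f=1$. The composition is
$$h_w=\mu\sum_{i,j}(wU^{k-1})_{ij}\,\phi_{N,i}\otimes\phi_{r,j},\qquad\mu=\delta\eta^k\tau^{k-1}r^{(1-k)/2}.$$
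For any constant $0<c_0\le\eta^k\tau^{k-1}$, (9) allows us to choose $\delta\le1$ such that $\mu=c_0N^{-\bar\alpha}$.

*Third step: application of (F).* The terms of $h_w$ have disjoint supports, and $w\in\mathcal K$. The derivatives of order $l$ of $h_w$ are thus bounded by $C_l\mu N^{l/d}$. With $l=\lfloor\alpha\rfloor+1$, (8) gives $\omega_l(\pi_k,u)_\infty\le C\mu\min(1,u^lN^{l/d})$. Hence $|\pi_k|_{\alpha,\infty}\le Cc_0\le L$ if $c_0$ is small.

For distinct $w,w'\in\mathcal W$, the orthogonality of $U$ and (9) give
$$\|h_w-h_{w'}\|=\frac{\mu\tau\|w-w'\|}{\sqrt p}\ge\frac{\mu\tau}{17},\qquad n\|h_w\|^2\le n\mu^2\le2^dc_0^2\,p.$$
If $c_0$ is small, the last quantity is at most $\frac14\ln|\mathcal W|$. We apply (F) to the laws $Q_{h_w}$ and the targets (8). By Lemma 9, the minimax risk is at least $c\mu^2$, and we conclude by (9). $\square$

### 5.6 Proof of Proposition 4

On $\mathcal C^+$, the skeleton satisfies A1–A4 and (6) still holds. Sections 5.1–5.3, applied to the skeleton and with the bound $D_m^2/n$ only, give the upper bounds.

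For the lower bounds, we repeat Section 5.5 with $\beta=1$ and $r=N$. We keep $a_1$ and take
$$a_2=\dots=a_k=\eta(\zeta-1),\qquad\zeta=N\sum_{j=1}^N\big(\mathbf 1_{C_j}\otimes\mathbf 1_{C_j}+\phi_{N,j}\otimes\phi_{N,j}\big).$$
The kernel $\zeta$ is a symmetric transition density. So $a_2$ is centred, $a_2\ge-\eta$ and $\sup_u\int|a_2(u,u')|\,du'\le2\eta$. This ensures A1, A3 and A4.

Since $a_2\phi_{N,j}=\eta\tau\phi_{N,j}$, we now have
$$h_w=\mu\sum_{i,j}w_{ij}\,\phi_{N,i}\otimes\phi_{N,j},\qquad\mu=\delta\eta^k\tau^{k-1}.$$
In particular $\pi_k\le1+\eta\le M$. We can choose $\mu=c_0N^{-\bar\alpha}$ without the second inequality of (9). The third step is unchanged, and gives a risk at least $cN^{-2\bar\alpha}\asymp n^{-2\alpha/(2\alpha+2d)}$. $\square$

### 5.7 Proof of Theorem 5

Write $\Pi=\Pi_m$ and set
$$b_m=\operatorname{dist}(g_k,S_m^{(2)})+\operatorname{dist}(\pi_k,S_m^{(2)}),\qquad A=F^{-1}g_{1,m},\qquad B=F^{-1}g_{k-1,m}.$$

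*First step: the bias.* If $Q$ is a self-adjoint Hilbert–Schmidt operator and $Y$ is bounded and self-adjoint, then
$$\|QYQ^{k-1}\|\le\|YQ^k\|.\tag{10}$$
This is a form of Heinz's inequality. To check it, take an orthonormal basis of eigenvectors of $Q$, with eigenvalues $\lambda_i$. Since $Y_{ij}=Y_{ji}$,
$$\sum_{i,j}\lambda_i^2\lambda_j^{2k-2}Y_{ij}^2\le\sum_{i,j}\Big(\frac1k\lambda_i^{2k}+\frac{k-1}k\lambda_j^{2k}\Big)Y_{ij}^2=\sum_{i,j}\lambda_j^{2k}Y_{ij}^2.$$

Let $Z=F^{-1}-\Pi F^{-1}\Pi$. From $g_k=g_1F^{-1}g_{k-1}$ we obtain
$$F(\pi_k-AB)=(g_k-g_{k,m})+\Pi g_1Zg_{k-1}\Pi.$$
By A5, $Q=F^{-1/2}g_1F^{-1/2}$ is self-adjoint, and $g_j=F^{1/2}Q^jF^{1/2}$ for all $j$. Inequality (10) with $Y=F^{1/2}ZF^{1/2}$ gives
$$\|g_1Zg_{k-1}\|\le M\|QYQ^{k-1}\|\le M\|YQ^k\|=M\|F^{1/2}Zg_kF^{-1/2}\|\le C\|Zg_k\|.$$
Now $Zg_k=(I-\Pi)\pi_k+\Pi F^{-1}(I-\Pi)g_k$, whose norm is at most $Cb_m$. Hence
$$\|\pi_k-AB\|\le Cb_m.\tag{11}$$

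*Second step: the stochastic error.* We work on $\Omega$, with $K_1\ge\kappa$. Then $\|\check g_m-g_{1,m}\|_{\rm op}\le2K_1\varepsilon_m$. By Weyl's inequality, $s_i(\check g_m)\le s_i(g_{1,m})$ for all $i$, so that $\|\check g_m\|\le M^2$.

The operators $g_{1,m}$ and $g_{k,m}$ both map the constant function $1$ to $\Pi f$, and $g_k$ maps it to $f$. Therefore
$$\|\hat f_m-f\|\le\kappa\varepsilon_m+\|f-\Pi f\|\le\kappa\varepsilon_m+b_m.$$

Let $\hat F$ be the multiplication by $\hat f_m$. Set $\hat A=\hat F^{-1}\check g_m$ and $\hat B=\hat F^{-1}\hat g_{k-1,m}$, so that $\hat\pi_m=\hat A\hat B$. We have
$$\hat B-B=\hat F^{-1}(\hat g_{k-1,m}-g_{k-1,m})+(\hat F^{-1}-F^{-1})g_{k-1,m}.$$
The first term has operator norm at most $\kappa\varepsilon_m/\chi$. By (1), $\|g_{k-1,m}\|_\infty\le r_0^2M^2$, so the second has Hilbert–Schmidt norm at most $C\|\hat f_m-f\|$. The same argument applies to $\hat A-A$. Since $\|\hat A\|$ and $\|B\|$ are at most $M^2/\chi$,
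$$\|\hat A\hat B-AB\|\le\|\hat A\|\,\|\hat B-B\|_{\rm op}+\|\hat A-A\|_{\rm op}\|B\|\le C(b_m+\varepsilon_m).$$
With (11), we see that if $K_2$ is large enough, then on $\Omega$
$$\|\hat\pi_m-\pi_k\|\le K_2(b_m+\varepsilon_m)\quad\text{for all }m\in\mathcal M_n.\tag{12}$$

*Third step: the selection.* The sequence $b_m$ is nonincreasing and $\varepsilon_m$ is increasing. So (12) implies $\operatorname{crit}(m)\le2K_2(b_m+\varepsilon_m)$. By the definition of the criterion,
$$\|\hat\pi_{\bar m}-\hat\pi_m\|\le\operatorname{crit}(\bar m)+\operatorname{crit}(m)\le2\operatorname{crit}(m).$$
Thus $\|\bar\pi-\pi_k\|\le5K_2(b_m+\varepsilon_m)$ on $\Omega$, for all $m\in\mathcal M_n$. The event $\Omega^c$ contributes at most $M^2P(\Omega^c)$ to the risk. $\square$

### 5.8 Proof of Corollary 6

The upper bound follows from Theorem 5, (2) and (6), with $D_m\asymp n^{d/(2\alpha+d)}$.

For the lower bound, note that an i.i.d. sequence is a reversible chain with $\pi_k(x,y)=f(y)$. In the notation of Section 5.5, take $\beta=0$, $r=1$ and
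$$f_w=1+c_0N^{-\bar\alpha}\sum_iw_i\phi_{N,i},\qquad w\in\mathcal W.$$
For small $c_0$ these chains belong to $\mathcal C^{\rm rev}$. Their divergences from the uniform law are at most $c_0^2N$, and the $f_w$ are at mutual distance at least $cN^{-\bar\alpha}$. Since $|\mathcal W|\ge4^N$, we conclude by (F). $\square$

### 5.9 Proof of Theorem 7

The upper bound is contained in Corollary 2. For the lower bound, we take $N$, $r$, $H$ and $\phi$ as in Section 5.5, so that (9) holds.

*First step: a family of symmetric matrices.* At least half of the matrices $w\in\{-1,1\}^{N\times r}$ satisfy $\|w\|_{\rm op}\le C\sqrt N$, for a universal $C$ (Vershynin, 2018, Theorem 4.4.5). By Hoeffding's inequality, a Hamming ball of radius $Nr/4$ contains a proportion at most $e^{-Nr/8}$ of all sign matrices. We can therefore extract from this half a set $\mathcal W'$ with
$$|\mathcal W'|\ge\tfrac12e^{Nr/8},\qquad\|w-w'\|^2\ge Nr\quad\text{for distinct }w,w'\in\mathcal W'.$$

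Let $w_0$ be the $N\times r$ matrix made of $N/r$ stacked copies of $H$, so that $w_0^Tw_0=NI_r$. Define
$$B_w=\frac1{\sqrt N}\begin{pmatrix}0&0&w_0\\0&0&w\\w_0^T&w^T&0\end{pmatrix}.$$
This matrix has rank at most $2r$ and bounded operator norm. Hence
$$\|B_w^k\|^2\le Cr.\tag{13}$$

Let $w\ne w'$. Since $ww_0^T/N$ is a block of $B_w^2$,
$$\|B_w^2-B_{w'}^2\|^2\ge\|w-w'\|^2/N\ge r.$$
The sum of the ranges of $B_w$ and $B_{w'}$ is invariant under both matrices and has dimension $r'\le4r$. Let $(x_i,e_i)$ and $(y_j,e'_j)$ be their eigenvalues and orthonormal eigenvectors on this space. The weights $c_{ij}=\langle e_i,e'_j\rangle^2$ sum to $r'$, and
$$\|B_w^l-B_{w'}^l\|^2=\sum_{i,j}c_{ij}(x_i^l-y_j^l)^2\qquad(l\ge1).$$
As $k\ge2$, we have $|x^k-y^k|\ge\big||x|^k-|y|^k\big|\ge|x^2-y^2|^{k/2}$. Jensen's inequality now gives
$$\|B_w^k-B_{w'}^k\|^2\ge r'(r/r')^{k/2}\ge4^{1-k/2}\,r.\tag{14}$$

*Second step: the chains.* Place the $N$ functions $\phi_{N,i}$ in the slab $E_0$, the same functions in $E_1$, and the $r$ functions $\phi_{r,j}$ in $E_2$. Once normalized, they form an orthonormal system of $2N+r$ functions of $L^2(E)$. Let $b_w$ be the kernel with matrix $\lambda B_w$ in this system, where
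$$\lambda=\frac{\delta\eta\tau}{(k+1)\sqrt r},\qquad0<\delta\le1.$$
Then $b_w$ is symmetric, centred and bounded by $\eta$. The chain with transition density $1+b_w$ satisfies A1–A5, and $\pi_k=1+b_w^k$.

For a small constant $c_0$, (9) allows us to choose $\delta\le1$ such that $\lambda^{2k}r=c_0^2N^{-2\bar\alpha}$. By (13) and (14),
$$\|b_w^k\|\le Cc_0N^{-\bar\alpha},\qquad\|b_w^k-b_{w'}^k\|\ge2^{1-k/2}c_0N^{-\bar\alpha}.$$

The kernel $b_w^k$ is a linear combination of tensor products of the functions above, and these products have disjoint supports. Its derivatives of order $l$ therefore have $L^2$ norm at most $C_lN^{l/d}\|b_w^k\|$. As in Section 5.5, this yields $|\pi_k|_{\alpha,2}\le CN^{\bar\alpha}\|b_w^k\|\le L$ for small $c_0$. So the chains belong to $\mathcal C^{\rm rev}$.

The divergence of the law of the skeleton from the uniform law is
$$(n-1)\iint\pi_k\ln\pi_k\le n\|b_w^k\|^2\le Cc_0^2Nr,$$
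which is at most $\frac14\ln|\mathcal W'|$ for small $c_0$. Now (F) gives $R_n^{\rm sk}(\mathcal C^{\rm rev})\ge cN^{-2\bar\alpha}$, and we conclude by (9). $\square$
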